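# WHEN THE LAPLACE ESTIMATOR OF A LATENT ASSOCIATION HAS THE WRONG SIGN: A LIMIT LAW FOR ORDINAL DATA WITH A DOMINANT CATEGORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal forecasts, and the outcomes they are meant to predict, often fall mostly in one category such as "no change." Their association can be measured by the correlation of two latent factors in a cumulative logit model, and estimated by maximizing a Laplace approximation of the likelihood. We determine what this estimator converges to when departures from the dominant category have a small probability of order $\varepsilon$ and pairs of departures have probability of order $\varepsilon^2$. Each factor has a fixed number $p\ge3$ of items, none of which produces half of the departures in a given direction. All parameters are estimated, with nonnegative loadings and a correlation bounded away from $\pm1$. With free thresholds, every global maximizer has correlation $(r+o(1))/\log(1/\varepsilon)$, with $r$ explicit. If the dominant category is an end of the scale, $r$ is negative unless departures coincide at least twice as often as under independence. A similar law holds with common thresholds when departures are one-sided or proportional on the two sides. Consequently, for every $p\ge3$ there are correctly specified models in which the limit of the estimator is negative whatever the true correlation, and the test of no association rejects a true null hypothesis with probability tending to one.

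*Key words and phrases.* Latent variable, ordinal data, Laplace approximation, LAMLE, asymptotic bias, rare events.

**1. Introduction.** We start from the procedure that Huber, Scaillet and Victoria-Feser (2009), hereafter HSV, designed to decide whether a broker's ordinal forecasts $\mathbf X$ for $p$ markets are related to the realizations $\mathbf Y$. Each vector is driven by one normal factor, and the correlation $\rho$ of the two factors measures predictive ability. It is estimated with the loadings and thresholds by the Laplace approximated maximum likelihood estimator (LAMLE) of Huber, Ronchetti and Victoria-Feser (2004). A significantly positive estimate is read as evidence of skill.

Propositions 2 and 3 of HSV show that the LAMLE converges to the maximizer of the expected *approximate* log-likelihood and is asymptotically normal around it. One would like to add that this maximizer is close to the true parameter. For the test, much less would do: its correlation should vanish when the true one does, and should otherwise have the right sign. We show that even this fails, for every $p\ge 3$ and every number of categories.

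The examples come from a limit law for data in which one category dominates. To state its simplest case, suppose that the lowest category dominates, that the thresholds are free, and that the conditions of Sections 2 and 3 hold. The limit $\tilde\rho$ of the estimated correlation then satisfies

$$
\tilde\rho\,\log\frac1\varepsilon=\log\frac{P[\mathbf X\text{ and }\mathbf Y\text{ both depart}]}{2\,P[\mathbf X\text{ departs}]\,P[\mathbf Y\text{ departs}]}+o(1), \tag{1}
$$

where $\varepsilon$ is the order of the probability of departing from the dominant category. The estimate is thus shrunk toward zero. Because of the factor 2, it also changes sign at the wrong place.

Most of the theory of Laplace estimators lets the number of responses per latent variable grow while the parameter stays fixed [see, e.g., Vonesh (1996), Bianconcini (2014), Ogden (2017) and Bilodeau, Stringer and Tang (2026)]. Cui and Xu (2026) treat the exact marginal likelihood in a similar regime. These results do not locate the estimator for a fixed $p$. In that case it is known to be biased. Breslow and Lin (1995) expand the bias for a small variance component, and Joe (2008) computes it numerically and finds it largest for binary and ordinal responses. Nicosia (2026) identifies an incorrect limit for adaptive quadrature when the curvature of the integrand vanishes, which cannot happen in the log-concave model studied here.

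The closest earlier observation is that of Hernández (2026, Appendix M). For a random intercept model with singleton groups and mostly zero labels, he explains that the Laplace criterion rewards a large variance combined with a very negative intercept. The same effect makes the loadings diverge below. It operates at order $\varepsilon$ in the criterion, whereas the correlation is determined at order $\varepsilon^2$, so we need to control the global maximizer much more finely. To our knowledge, neither the limit law nor the sign reversal has been obtained before.

Section 2 describes the data, and Section 3 the model and the estimator. Section 4 states the limit law, and Section 5 draws its consequences for the test of association. All proofs are collected in the supplementary material at the end of the paper.

**2. Data with a dominant category.** We observe $\mathbf Z=(\mathbf X,\mathbf Y)$. Each of the two *blocks*, indexed by $J=1,2$, contains $p\ge3$ ordinal items. We label the categories $-q^-,\ldots,q^+$, with $q^-+q^+\ge1$, so that the dominant category is $0$. A *side* is a sign $\sigma\in\{-1,+1\}$ with $q^\sigma\ge1$. Binary data have one side. A five-point scale dominated by its neutral category has two, with $q^-=q^+=2$.

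A block is *quiet* if all its entries are zero, and this pattern is written $0$. A block pattern is *single* if exactly one entry is nonzero. We write $x=(l,\sigma,i)$ if item $l$ takes the value $\sigma i$, where $1\le i\le q^\sigma$.

We consider distributions $\pi$ of $\mathbf Z$ indexed by a sequence $\varepsilon\to0$, with $p$ and the scale fixed, and put $A=\log(1/\varepsilon)$. The following conditions do not require a latent variable model to be true.

(C1) For all single patterns $x$ and $y$, the limits
$$\mu_1(x)=\lim\frac{\pi(x,0)}{\varepsilon},\qquad \mu_2(y)=\lim\frac{\pi(0,y)}{\varepsilon},\qquad \nu(x,y)=\lim\frac{\pi(x,y)}{\varepsilon^2}$$
are finite and positive.

(C2) We have $\pi(z)=O(\varepsilon^2)$ if $z$ has two nonzero entries, and $\pi(z)=o(\varepsilon^{5/2})$ if it has more.

(C3) Let $\mu_J^\sigma=\sum_{l,i}\mu_J(l,\sigma,i)$. Then $\sum_i\mu_J(l,\sigma,i)<\mu_J^\sigma/2$ for every block, side and item.

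Condition (C3) holds, for example, if the items of each block are exchangeable. One more condition is used when the fitted thresholds are constrained to be equal.

(C4) Either there is one side, or $q^+=q^-$ and the ratio $\mu_J(l,+,i)/\mu_J(l,-,i)$ does not depend on $J$, $l$ or $i$.

Let $\nu_c$ be the sum of $\nu(x,y)$ over concordant pairs, that is, pairs on the same side, and let $\nu_d$ be the sum over discordant pairs. If the blocks were independent, these sums would equal

$$
m_c=\sum_\sigma\mu_1^\sigma\mu_2^\sigma,\qquad m_d=\sum_{\sigma\ne\sigma'}\mu_1^\sigma\mu_2^{\sigma'}. \tag{2}
$$

With one side, $\nu_d=m_d=0$.

**3. The model and its Laplace estimator.** Let $\Psi$ be the logistic distribution function. The factors $(F_1,F_2)$ are normal with zero means, unit variances and correlation $\rho$, and $\mathbf R$ denotes their correlation matrix. Given the factors, the items are independent, and an item $l$ of block $J$ satisfies

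$$
P[\sigma Z^{(l)}\ge i\mid F_1,F_2]=\Psi(\sigma b_lF_J-a^\sigma_{li}),\qquad 1\le i\le q^\sigma. \tag{3}
$$

The thresholds $a^\sigma_{li}$ increase strictly with $i$, and $a^+_{l1}+a^-_{l1}>0$ if there are two sides. This is the cumulative logit model (4) of HSV, after relabeling the categories and changing the sign of both factors, which leaves $\rho$ unchanged.

Fix $\bar\rho\in(0,1)$. The parameter space $\Theta_{\rm free}$ consists of all such thresholds, all loadings $b_l\ge0$ and all $|\rho|\le\bar\rho$. The sign restriction on the loadings is what gives the sign of $\rho$ its meaning, and all the estimates reported by HSV satisfy it. The subset $\Theta_{\rm com}$ requires the thresholds to be the same for all $2p$ items, as in their application.

Let $\ell_x(f)$ be the conditional log-probability of a block pattern $x$ when the factor of that block equals $f$. For $z=(x,y)$, let $\hat{\mathbf F}$ maximize the strictly concave function

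$$h(\mathbf F)=\ell_x(F_1)+\ell_y(F_2)-\tfrac12\mathbf F^\top\mathbf R^{-1}\mathbf F,$$

and put $\mathbf W=\operatorname{diag}(-\ell_x''(\hat F_1),-\ell_y''(\hat F_2))$. The Laplace log-likelihood of $z$ and the resulting criterion are

$$
\Lambda(z)=h(\hat{\mathbf F})-\tfrac12\log\det(\mathbf I+\mathbf R\mathbf W),\qquad Q(\theta)=\sum_z\pi(z)\Lambda(z). \tag{4}
$$

When $\pi$ is the empirical distribution, a maximizer of $Q$ is the LAMLE. When $\pi$ is the true distribution, we call it a *population maximizer*.

Suppose that the true distribution is fixed and that the LAMLE is computed on a compact subset of the parameter space containing the population maximizers. Since (4) is a finite sum of continuous functions, the empirical criterion converges uniformly on that set almost surely. Every limit point of the LAMLE is then a population maximizer.

**4. Asymptotic properties.** The next two results concern global maximizers over all loadings, all thresholds and the correlation.

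PROPOSITION 1 (Free thresholds). *Assume* (C1)–(C3). *For small $\varepsilon$, the set of maximizers of $Q$ over $\Theta_{\rm free}$ is nonempty and compact. For any choice of maximizers, the smallest loading of each block is $(1+o(1))A$, and the correlation $\tilde\rho$ satisfies $A\tilde\rho\to r$, where $r$ is the unique real solution of*

$$
2\,(m_ce^{r}-m_de^{-r})=\nu_c-\nu_d. \tag{5}
$$

PROPOSITION 2 (Common thresholds). *Assume* (C1)–(C4). *The conclusions of Proposition 1 hold for the maximizers over $\Theta_{\rm com}$, provided that $\mu_1^\sigma$ and $\mu_2^\sigma$ are both replaced in* (2) *by their average $(\mu_1^\sigma+\mu_2^\sigma)/2$.*

With one side, (5) gives $r=\log\{\nu_c/(2m_c)\}$, which is (1). In general, $r$ has the sign of $(\nu_c-\nu_d)-2(m_c-m_d)$.

The factor 2 has a simple informal explanation. In the $2\times2$ table that records which blocks depart, raising the correlation adds the same probability to both diagonal cells and removes it from both off-diagonal cells. The exact score therefore has two gains and two losses. At its maximizer, the Laplace criterion keeps both losses and the gain from joint departures. The gain from the cell where both blocks are quiet is smaller by a factor $O(A^{-2})$, so joint departures must pay for both losses.

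The law also describes the estimate itself, once the expected number of joint departures is large.

PROPOSITION 3 (Samples). *Let $\hat\rho_n$ be the LAMLE of the correlation from $n$ independent observations with distribution $\pi$, where $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. In the setting of Proposition 1 or 2, $A\hat\rho_n\to r$ in probability.*

**5. Consequences for the test of association.** We now let the model be true. Give the items of block $J$ a fixed loading $\beta_J>0$ and thresholds $A+a^{*\sigma}_{Ji}$, with $a^{*\sigma}_{Ji}$ fixed and increasing in $i$. Let $\rho_0$ be the true correlation, and put $\kappa=\rho_0\beta_1\beta_2$.

Divided by $\varepsilon$, the probability in (3) is bounded by $\exp(\sigma\beta_JF_J-a^{*\sigma}_{Ji})$ and converges to it. By dominated convergence, (C1)–(C3) hold, with

$$
\mu_J^\sigma=p\,e^{\beta_J^2/2-a^{*\sigma}_{J1}},\qquad \nu_c=m_ce^{\kappa},\qquad \nu_d=m_de^{-\kappa}.
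$$

When we fit common thresholds, we take the true thresholds to be common as well. With two sides we then also take $q^+=q^-$ and $a^{*+}_i-a^{*-}_i$ constant in $i$, so that (C4) holds. Both limit equations now read

$$
\chi\,(m_ce^r-m_de^{-r})=m_ce^\kappa-m_de^{-\kappa},\qquad
\chi=\begin{cases}2&\text{on }\Theta_{\rm free},\\ 1+\cosh\{(\beta_1^2-\beta_2^2)/2\}&\text{on }\Theta_{\rm com},\end{cases} \tag{6}
$$

with $m_c$ and $m_d$ as in (2). With one side, this gives

$$
\tilde\rho=\frac{\rho_0\beta_1\beta_2-\log\chi+o(1)}{\log(1/\varepsilon)}.
$$

PROPOSITION 4 (Sign reversal). *Let $p\ge3$ and $\bar\rho\in(0,1)$.*

(a) *Suppose that the scale has one side or that $q^+=q^-$. There are positive loadings and common thresholds such that, for every true correlation $\rho_0\in[-\bar\rho,\bar\rho]$, every population maximizer over $\Theta_{\rm free}$ or over $\Theta_{\rm com}$ has a negative correlation.*

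(b) *Suppose that the scale has two sides. There are positive loadings and thresholds such that, for every $\rho_0\in[-\bar\rho,\bar\rho]$, every population maximizer over $\Theta_{\rm free}$ has a positive correlation.*

Taking $\rho_0=\bar\rho$ in (a) shows that, for every $p\ge3$, the worst-case asymptotic bias of the LAMLE exceeds $\bar\rho$. This is more than the worst-case error of the estimator that always returns zero. Part (a) covers the specification used by HSV, with five items per block, five categories and common thresholds.

Taking $\rho_0=0$ shows that the LAMLE can stay bounded away from zero when the blocks are independent. Any interval around it whose length tends to zero, such as the Fisher interval of HSV, then excludes zero with probability tending to one. In the example behind (b), the forecaster's rare calls are mostly upward and the market's rare large moves are mostly downward. The test credits this forecaster with skill even when the true correlation is strongly negative.

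The reversal is not confined to weak loadings. With one side, common thresholds, $\beta_1=1$ and $\beta_2=3$, we have $\chi=1+\cosh4>e^3$, so that $r<0$ for every $\rho_0$.

Nor is it caused by a lack of information. Take two items and one side, and form the logarithm of the ratio between their joint departure frequency and the product of their marginal departure frequencies. If $n\varepsilon^2\to\infty$, this statistic converges in probability to $\beta_J^2$ within block $J$ and to $\kappa$ across blocks. Three such statistics therefore estimate $\rho_0$ consistently.

Our results are limits as $\varepsilon\to0$ for a fixed $p$, and they give no numerical value of $\varepsilon$ at which the reversal begins. They limit what can be proved about the LAMLE, but do not show that the empirical estimates of HSV have the wrong sign.

## SUPPLEMENTARY MATERIAL

Throughout, $\varepsilon$ is small, and $c$ and $C$ are positive constants that do not depend on it. We write $\tilde O(u)$ for $O(uA^C)$. Statements made for block 1 also hold with the blocks exchanged.

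**S.1. Notation and derivatives.** For a threshold $j=(l,\sigma,i)$, put $b_j=b_l$, $\sigma_j=\sigma$ and $\eta_j(f)=\sigma b_lf-a^\sigma_{li}$. The identity $\Psi(u)-\Psi(v)=\Psi(u)\Psi(-v)(1-e^{v-u})$ gives

$$\ell_x(f)=k_x+\sum_{j\in I(x)}\log\Psi(e_j\eta_j(f)).$$

Here $I(x)$ is the set of thresholds adjacent to the observed categories. The sign $e_j$ is $+1$ if threshold $j$ lies between $0$ and the response, and $-1$ otherwise. The constant $k_x\le0$ is the sum of $\log(1-e^{-d})$ over the items whose category has two adjacent thresholds, where $d=a^\sigma_{l,i+1}-a^\sigma_{li}$ for category $\sigma i$ and $d=a^+_{l1}+a^-_{l1}$ for category $0$.

Write $\psi=\Psi'$, so that $|\psi'|\le\psi$, and let $u_j=\Psi(-e_j\eta_j)$. The score $g=\ell_x'$ and the curvature $w=-\ell_x''$ satisfy

$$g=\sum e_j\sigma_jb_ju_j,\qquad w=\sum b_j^2\psi(\eta_j),\qquad w'=\sum\sigma_jb_j^3\psi'(\eta_j).$$

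From now on $\mathbf F$ denotes the mode $\hat{\mathbf F}$, and $g_J,w_J,w_J'$ are evaluated there. The mode equation is $\mathbf F=\mathbf R\mathbf g$, so that

$$F_1=g_1+\rho g_2,\qquad F_2=\rho F_1+(1-\rho^2)g_2. \tag{7}$$

Let $\Delta=\det(\mathbf I+\mathbf R\mathbf W)=1+w_1+w_2+(1-\rho^2)w_1w_2$ and $\mathbf V=(\mathbf R^{-1}+\mathbf W)^{-1}$. The gradient of $-\frac12\log\Delta$ in $\mathbf F$ has entries $v_J=-\frac12V_{JJ}w_J'$. Put $\mathbf s=\mathbf V\mathbf v$ and $\mathbf t=\mathbf R^{-1}\mathbf s=\mathbf v-\mathbf W\mathbf s$. Explicitly,

$$V_{11}=\frac{1+(1-\rho^2)w_2}{\Delta},\qquad V_{12}=\frac\rho\Delta,\qquad t_1=\frac{(1+w_2)v_1-\rho w_1v_2}{\Delta}. \tag{8}$$

We differentiate $\Lambda$ through the mode equation in the standard way [see, e.g., Skaug and Fournier (2006)]. The derivative of the mode in $\rho$ is $\mathbf V\mathbf R^{-1}(g_2,g_1)^\top$. Hence

$$\partial_\rho\Lambda=g_1g_2+g_1t_2+g_2t_1+\rho w_1w_2/\Delta. \tag{9}$$

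Next, perturb the item parameters of block 1, and let a dot denote the derivative at a fixed $f$. Each $\xi_j=\dot\eta_j$ is an affine function of $f$. The mode moves at rate $\mathbf V(\dot g_1,0)^\top$, so the derivative of $\Lambda$ is

$$D\Lambda=\dot\ell_x-\tfrac12V_{11}\dot w_1+s_1\dot g_1, \tag{10}$$

where

$$
\begin{aligned}
\dot\ell_x&=\dot k_x+\sum e_ju_j\xi_j,\\
\dot g_1&=\sum\{e_ju_j\xi_j'-\sigma_jb_j\psi(\eta_j)\xi_j\},\\
\dot w_1&=\sum\{2\sigma_jb_j\psi(\eta_j)\xi_j'+b_j^2\psi'(\eta_j)\xi_j\}.
\end{aligned}
$$

**S.2. Locating the maximizers.** We call

$$K(z)=-\Lambda(z)=-\ell_x(F_1)-\ell_y(F_2)+\tfrac12\mathbf F^\top\mathbf R^{-1}\mathbf F+\tfrac12\log\Delta$$

the *cost* of $z$. Its four terms are nonnegative. Let $M\asymp\varepsilon$ be the probability of observing exactly one nonzero entry.

Define $\theta^\circ\in\Theta_{\rm com}$ by $\rho=0$, $b_l=2A$ and $a^\sigma_{li}=2A+i$. At $\rho=0$ the cost is the sum of two block costs, each of the form $\min_f\{-\ell_x(f)+f^2/2\}+\frac12\log(1+w)$. At $\theta^\circ$ we have $w=O(A^2)$.

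Taking $f=\sigma$ shows that a single pattern on side $\sigma$ costs at most $\log A+C$. Taking $f=0$ shows that any pattern costs $O(A)$. A quiet block costs $O(A^2\varepsilon^2)$, because $-\ell_0(0)=O(\varepsilon^2)$ and $w(f)\le-4A^2\ell_0(f)$ for all $f$. Therefore

$$-Q(\theta^\circ)\le M\log A+C\varepsilon. \tag{11}$$

LEMMA 1. *Assume* (C1)–(C3). *The following statements hold uniformly over the points $\theta\in\Theta_{\rm free}$ with $Q(\theta)\ge Q(\theta^\circ)$.*

(i) *All loadings satisfy $b_l\asymp A$, and $a^\sigma_{l,i+1}-a^\sigma_{li}\ge c$.*

(ii) *There are positive numbers $\tau_J^\sigma\asymp1$ such that $a^\sigma_{li}=b_l\tau_J^\sigma+O(1)$ for all items $l$ of block $J$.*

(iii) *We have $K(0,0)=O(\varepsilon)$ and $a^\sigma_{l1}\ge A-C$.*

(iv) *In a pattern $(x,0)$ with $x$ single on side $\sigma$, we have $F_1=\sigma\tau_1^\sigma+O(1/A)$, and $\ell_0(F_2)$ and $w_2$ are $O(1)$.*

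PROOF. By (11), $K(0,0)=O(\varepsilon\log A)$, and $K(x,0)=O(\log A)$ for every single $x$. Let $B$ be the smallest loading of block 1. Let $f_x$ be the value of $F_1$ in the pattern $(x,0)$, and $f_0$ its value in $(0,0)$. For single $x$, define

$$T_x=\max_{j\in I(x)}\{-e_j\eta_j(f_x)\}.$$

*Step 1: two inequalities.* The threshold that attains $T_x$ gives

$$-\ell_x(f_x)\ge|k_x|-\log\Psi(-T_x),\qquad w_1\ge B^2\Psi(T_x)\Psi(-T_x).$$

We also have $\mathbf F^\top\mathbf R^{-1}\mathbf F\ge F_1^2$, $\Delta\ge(1+w_1)\{1+(1-\rho^2)w_2\}$ and $\Psi(T)/\Psi(-T)=e^T$. Hence

$$K(x,0)\ge\log B+\tfrac12T_x+\tfrac12f_x^2+E_x, \tag{12}$$

where $E_x=|k_x|-\ell_0(F_2)+\frac12\log\{1+(1-\rho^2)w_2\}$ is a sum of nonnegative terms.

Now let $x=(l,\sigma,i)$ and $x'=(l',\sigma,i')$ with $l\ne l'$. By the definition of $T$,

$$\eta_{l\sigma1}(f_x)\ge\eta_{l\sigma i}(f_x)\ge-T_x,\qquad \eta_{l\sigma1}(f_{x'})\le T_{x'}. \tag{13}$$

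Subtracting, and then exchanging the two patterns, we obtain

$$\sigma b_l(f_x-f_{x'})\ge-T_x-T_{x'},\qquad \sigma b_{l'}(f_{x'}-f_x)\ge-T_x-T_{x'}. \tag{14}$$

One of the two left-hand sides is nonpositive, so $T_x+T_{x'}\ge0$.

This has the following consequence on each side $\sigma$. Let $T^-=\max(0,-\min T_x)$, the minimum being over that side and attained at an item $l$. Then $T_x\ge-T^-$ for the patterns of item $l$, and $T_x\ge T^-$ for all the others. Write each $T_x$ as this lower bound plus a nonnegative excess. By (C3), the other items outweigh item $l$ by at least $c\varepsilon$. By (C1), each excess has weight at least $c\varepsilon$. Thus

$$\sum_{x\text{ on side }\sigma}\pi(x,0)T_x\ge c\varepsilon\max_{x\text{ on side }\sigma}|T_x|. \tag{15}$$

*Step 2: crude bounds.* Since $T_x\le-\ell_x(f_x)=O(\log A)$ and $T_x+T_{x'}\ge0$, all $|T_x|$ are $O(\log A)$. Then (12) gives $B\le A^C$. As $f_0^2=O(\varepsilon\log A)$, it follows that $B|f_0|\le1$.

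Let item $l'$ have loading $B$. From $\log\{1+\exp\eta_{l'\sigma1}(f_0)\}\le K(0,0)$ we get $a^\sigma_{l'1}\ge A-C\log A$. By (13), $\sigma Bf_{x'}\ge A-C\log A$ for every pattern $x'$ of that item on side $\sigma$. Since $B\le b_l$, the first inequality in (14) extends this bound to the other items. Therefore $B>0$ and

$$\sigma Bf_x\ge A/2\quad\text{for every single $x$ on side }\sigma. \tag{16}$$

*Step 3: sharp bounds.* Put $\lambda=B/A$. By (12) and (16),

$$K(x,0)\ge\log A+\Bigl(\log\lambda+\frac1{16\lambda^2}\Bigr)+\tfrac14f_x^2+\tfrac12T_x+E_x.$$

The term in parentheses is bounded below and tends to infinity as $\lambda\to0$ or $\lambda\to\infty$. Sum over the single patterns of both blocks with weights $\pi$, add $\pi(0,0)K(0,0)$, and use (15) and (11). We find that $K(0,0)=O(\varepsilon)$ and that $\log\lambda$, $f_x$, $T_x$ and $E_x$ are $O(1)$.

In particular $B\asymp A$, and $\sigma f_x\asymp1$ by (16). The bound on $E_x$ gives the gaps in (i) and the last assertion of (iv). Each pattern with one nonzero entry costs at least $\log A-C$, so by (11) each costs at most $\log A+C$. In $(x,0)$ we therefore have $w_1=O(A^2)$ and $\mathbf g=\mathbf R^{-1}\mathbf F=O(\sqrt{\log A})$.

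*Step 4: the largest loading.* Fix an item $l$, and let $x=(l,\sigma,q^\sigma)$. Write $u$ for the value of $u_j$ at the last threshold of item $l$ on side $\sigma$. Then

$$\sigma g_1=b_lu-\sum_{l'\ne l}b_{l'}u_{l',\sigma,1}+\sum_{l'\ne l}b_{l'}u_{l',-\sigma,1},$$

where the last sum is absent if there is one side. That sum is $o(1)$. Indeed, $\eta_{l',-\sigma,1}(f_0)\le0$ and $\sigma(f_x-f_0)\ge c$, so that $u_{l',-\sigma,1}\le e^{-cb_{l'}}$.

The largest $u_j$ equals $\Psi(T_x)\in[c,1-c]$. Hence either $u\ge c$ or some $u_{l',\sigma,1}\ge c$. In both cases $b_lu\ge cA$, in the second case because $g_1=o(A)$. Consequently $CA^2\ge w_1\ge b_l^2u(1-u)\ge cb_lA$. This proves (i).

By (14), the values $f_x$ on one side differ by $O(1/A)$. For two patterns of the same item, this follows by comparing both with a pattern of another item. Take $\tau_1^\sigma=\sigma f_x$ for any one of them. This completes (iv), and (ii) follows from (13). Finally, $b_lf_0=o(1)$ for all $l$, so $K(0,0)=O(\varepsilon)$ gives $\exp(-a^\sigma_{l1})=O(\varepsilon)$. This completes (iii). □

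For each small $\varepsilon$, Lemma 1 confines the set $\{Q\ge Q(\theta^\circ)\}$ to a compact set on which the loadings are positive and the thresholds are strictly ordered. In either parameter space, the maximizers therefore form a nonempty compact set.

From now on, $\theta$ is a maximizer over one of the two spaces. The derivative of $Q$ vanishes in every admissible direction of the item parameters. Whether or not $|\rho|=\bar\rho$, we also have

$$\rho\,\partial_\rho Q\ge0. \tag{17}$$

**S.3. The score for the correlation.** All quantities in (7)–(9) are $\tilde O(1)$ for every pattern, because $b_l=O(A)$ and $\Delta\ge1$. To obtain finer estimates, define

$$N_J^\sigma(f)=\tfrac12\sum_{l\text{ in block }J}b_l^3\exp\eta_{l\sigma1}(f),\qquad N_J=\sum_\sigma N_J^\sigma.$$

When no argument is shown, these functions are evaluated at the mode.

Suppose that block $J$ is quiet and that $\ell_0(F_J)$ and $w_J$ are $O(1)$. The first bound gives $\eta_{l\sigma1}\le C$, and the second then gives $\exp\eta_{l\sigma1}=O(A^{-2})$. Hence

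$$w_J\asymp N_J/A,\qquad g_J=O(N_J/A^2),\qquad \tfrac12w_J'=\sum_\sigma\sigma N_J^\sigma+O(N_J/A^2). \tag{18}$$

*Both blocks quiet.* By Lemma 1(iii), $w_J=O(\varepsilon)$. Thus $N_J=O(\varepsilon A)$, $\mathbf F=O(\varepsilon/A)$ and $N_J^\sigma=N_J^\sigma(0)\{1+O(\varepsilon)\}$. By (8), $t_J=O(N_J)$. So (9) gives

$$\partial_\rho\Lambda(0,0)=O\{N_1(0)N_2(0)/A^2\}. \tag{19}$$

*Both blocks single.* Let $x$ be on side $\sigma$ and $y$ on side $\sigma'$. By Lemma 1, $h(\mathbf F)\ge h(\sigma\tau_1^\sigma,\sigma'\tau_2^{\sigma'})\ge-C$, so $\ell_x(F_1)=O(1)$. The set $I(x)$ contains thresholds on side $\sigma$ with each of the two signs $e_j$. By Lemma 1(ii), this forces $F_1=\sigma\tau_1^\sigma+O(1/A)$, and likewise for $F_2$. Then $w_J\asymp A^2$, $v_J=O(A)$ and $t_J=O(1/A)$. With $\mathbf g=\mathbf R^{-1}\mathbf F$, (9) becomes

$$
\partial_\rho\Lambda(x,y)=G_\rho(\sigma\tau_1^\sigma,\sigma'\tau_2^{\sigma'})+O(1/A), \tag{20}
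$$

where

$$G_\rho(f_1,f_2)=\frac{(f_1-\rho f_2)(f_2-\rho f_1)}{(1-\rho^2)^2}+\frac{\rho}{1-\rho^2}.$$

*One block single and one quiet.* Consider $(x,0)$ with $x$ on side $\sigma$. By Lemma 1, $w_1\asymp A^2$ and $w_2=O(1)$, and (18) applies to block 2, with $N_2=O(A)$. From (7) and (8),

$$
\begin{gathered}
g_1=\sigma\tau_1^\sigma+O(1/A),\qquad V_{11}w_1=1+O(A^{-2}),\qquad v_1=O(A),\\
s_1=O(1/A),\qquad t_1=O(1/A+N_2),\qquad t_2=-\gamma\sum_{\sigma'}\sigma'N_2^{\sigma'}+O(N_2/A^2).
\end{gathered} \tag{21}
$$

Here $\gamma=V_{22}(1+w_1)/\Delta\asymp1$, and $\gamma=1-\rho^2+o(1)$ whenever $w_2\to0$. Therefore

$$\partial_\rho\Lambda(x,0)=-\gamma\tau_1^\sigma\sum_{\sigma'}\sigma\sigma'N_2^{\sigma'}+O(N_2/A). \tag{22}$$

Call a pair of sides $(\sigma,\sigma')$ *aligned* if $\sigma\sigma'\rho>0$.

LEMMA 2. *In every pattern $(x,0)$ with $x$ single, $N_2=\tilde O(\varepsilon)$. Consequently $w_2=\tilde O(\varepsilon)$ and $F_2=\rho F_1+\tilde O(\varepsilon)$.*

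PROOF. If $(\sigma,\sigma')$ is not aligned, (7) and (18) give $\sigma'F_2\le C/A$. Hence

$$N_2^{\sigma'}\le CN_2^{\sigma'}(0)=O(\varepsilon A). \tag{23}$$

This settles the case $\rho=0$. Otherwise, let $N^*$ be the sum of the aligned terms $N_J^{\sigma'}$ over all patterns with one nonzero entry. By (17), (19), (22), (23) and (C2),

$$0\le\operatorname{sgn}(\rho)\,\partial_\rho Q\le-c\varepsilon N^*+O(\varepsilon N^*/A)+\tilde O(\varepsilon^2).$$

Thus $N^*=\tilde O(\varepsilon)$. The remaining assertions follow from (18) and (7). □

**S.4. The item parameters: free thresholds.** Let $B_J$ be the smallest loading of block $J$. In this section and the next we prove that

$$\tau_J^\sigma\to1,\qquad B_J/A\to1,\qquad N_J^\sigma(0)/\varepsilon\to\bar\mu_J^\sigma, \tag{24}$$

where $\bar\mu_J^\sigma=\mu_J^\sigma$ on $\Theta_{\rm free}$ and $\bar\mu_J^\sigma=(\mu_1^\sigma+\mu_2^\sigma)/2$ on $\Theta_{\rm com}$.

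We first compute a derivative that is valid at a maximizer over either space. For bounded numbers $\alpha^\sigma$ and $\delta$, perturb block 1 by $\dot a^\sigma_{li}=-\alpha^\sigma b_l$ and $\dot b_l=\delta b_l$. Then $\xi_j=b_j(\alpha^{\sigma_j}+\delta\sigma_jf)$. Gaps between thresholds on the same side do not change, so $\dot k_x=\tilde O(\varepsilon^2)$ for every $x$.

Consider $(x,0)$ with $x$ single on side $\sigma$. The thresholds on the opposite side have $u_j=O(\varepsilon)$, by Lemma 1(iii) and (iv). On side $\sigma$, the perturbation acts as a displacement of $f$ at rate $\phi=\sigma\alpha^\sigma+\delta f$. Up to errors $\tilde O(\varepsilon)$, therefore,

$$\dot\ell_x=\phi g_1,\qquad\dot g_1=\delta g_1-\phi w_1,\qquad\dot w_1=2\delta w_1+\phi w_1'.$$

By (10), (21) and Lemma 2,

$$
\begin{aligned}
D\Lambda(x,0)&=\phi(g_1+t_1)+\delta(s_1g_1-V_{11}w_1)+\tilde O(\varepsilon)\\
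&=\alpha^\sigma\tau_1^\sigma+\delta\{(\tau_1^\sigma)^2-1\}+O(1/A).
\end{aligned}
$$

In $(0,0)$ we have $V_{11}=1+O(\varepsilon)$ and $s_1=O(\varepsilon A)$. Moreover, $\dot\ell_0-\dot k_0$ and $\dot g_1$ are $O(N_1(0)/A)$, and

$$\dot w_1=2\sum_\sigma\alpha^\sigma N_1^\sigma(0)+O(N_1(0)/A).$$

In $(0,y)$ with $y$ single, Lemma 2 gives $D\Lambda=\tilde O(\varepsilon)$. All remaining patterns have probability $O(\varepsilon^2)$ and $D\Lambda=\tilde O(1)$. Summing over patterns,

$$
DQ=\sum_\sigma\Bigl[\alpha^\sigma\{\varepsilon\mu_1^\sigma\tau_1^\sigma-N_1^\sigma(0)\}+\delta\varepsilon\mu_1^\sigma\{(\tau_1^\sigma)^2-1\}\Bigr]+O(N_1(0)/A)+o(\varepsilon). \tag{25}
$$

On $\Theta_{\rm free}$, all these derivatives vanish. Taking every $\alpha^\sigma=1$ and $\delta=0$ shows that $N_1(0)=O(\varepsilon)$. The separate directions then give

$$N_1^\sigma(0)=\varepsilon\mu_1^\sigma\tau_1^\sigma+o(\varepsilon),\qquad\sum_\sigma\mu_1^\sigma\{(\tau_1^\sigma)^2-1\}\to0.$$

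By Lemma 1, $N_1^\sigma(0)\asymp A^3\exp(-B_1\tau_1^\sigma)$. The first relation therefore yields $B_1\tau_1^\sigma=A+O(\log A)$. If there are two sides, it follows that $\tau_1^+/\tau_1^-\to1$. The second relation now gives $\tau_1^\sigma\to1$, and (24) follows.

**S.5. The item parameters: common thresholds.** Assume (C4), and write the thresholds as $a_i^\sigma$. By Lemma 1(ii), $b_l-B_J=O(1)$ in block $J$. We may take $\tau_J^\sigma=a_1^\sigma/B_J$, which changes the earlier choice by $O(1/A)$. Put $\lambda_J=B_J/A$. In the variable $\zeta=B_J(\sigma f-\tau_J^\sigma)$,

$$\eta_{l\sigma i}=\frac{b_l}{B_J}\,\zeta+\omega_l^\sigma-d_i^\sigma,\qquad\omega_l^\sigma=(b_l-B_J)\tau_J^\sigma,\qquad d_i^\sigma=a_i^\sigma-a_1^\sigma.$$

Call a pair $(\omega,d)$ a *shape* if $\omega\in\mathbb R^{2p}$ and $0=d_1<d_2<\cdots$. By Lemma 1, the shapes $(\omega^\sigma,d^\sigma)$ stay in a compact set of shapes.

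For a single $x$, let $L_x(\zeta)$ be its log-probability computed with the predictors $\zeta+\omega_l-d_i$ and without the opposite side. This function has $L_x''<0$ and tends to $-\infty$ as $|\zeta|\to\infty$. It has a unique maximizer $\hat\zeta$, and

$$S_x(\omega,d)=-L_x(\hat\zeta)+\tfrac12\log\{-L_x''(\hat\zeta)\}$$

is a smooth function of the shape.

In $(x,0)$ the mode has bounded $\zeta$, and $g_1=O(1)$. Hence $L_x'(\zeta)=O(1/A)$ and $\zeta=\hat\zeta+O(1/A)$. It follows that

$$w_1=-B_1^2\{L_x''(\hat\zeta)+o(1)\},\qquad w_1'=-\sigma B_1^3\{L_x'''(\hat\zeta)+o(1)\}.$$

Together with Lemma 2, this gives

$$K(x,0)=\log B_1+\tfrac12(\tau_1^\sigma)^2+S_x(\omega^\sigma,d^\sigma)+o(1). \tag{26}$$

Consider also a perturbation that raises all predictors of each item $l$ on side $\sigma$ at a bounded constant rate $\xi_l$. Let a dot on $L_x$ denote the derivative in $\omega$ in the direction $\xi$. By (10) and the same expansions, with all terms evaluated at $\hat\zeta$,

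$$D\Lambda(x,0)=\dot L_x-\frac{\dot L_x''}{2L_x''}+\frac{L_x'''\dot L_x'}{2(L_x'')^2}+o(1)=-\xi^\top\nabla_\omega S_x+o(1). \tag{27}$$

Put $\mu^\sigma=\mu_1^\sigma+\mu_2^\sigma$. By (C4), the function

$$S=\frac1{\mu^\sigma}\sum_J\ \sum_{x\text{ on side }\sigma}\mu_J(x)S_x$$

does not depend on $\sigma$. Since all costs are nonnegative, (26) yields

$$\frac{-Q(\theta)-M\log A}{\varepsilon}\ge\sum_\sigma\mu^\sigma S(\omega^\sigma,d^\sigma)+\sum_{J,\sigma}\mu_J^\sigma\{\log\lambda_J+\tfrac12(\tau_J^\sigma)^2\}+o(1). \tag{28}$$

For any fixed shape $(\omega,d)$, compare $\theta$ with the point of $\Theta_{\rm com}$ given by

$$\rho=0,\qquad b_l=A'+\omega_l,\qquad a_i^\sigma=A'+d_i,\qquad\text{where }A'=A+3\log A.$$

As in S.2, a quiet block costs $O(A^2e^{-A'})=o(\varepsilon)$ there, and any block costs $O(A)$. For a single block, the argument leading to (20) places the mode at $\sigma+O(1/A)$. The expansion leading to (26) then gives the cost $\log A+\frac12+S_x(\omega,d)+o(1)$. So the left-hand side of (28) is at most $\sum_\sigma\mu^\sigma\{S(\omega,d)+\frac12\}+o(1)$.

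Pass to any subsequence along which the shapes, the $\lambda_J$ and the $\tau_J^\sigma$ converge. By Lemma 1(iii), the limits satisfy $\lambda\tau\ge1$. Hence

$$\log\lambda+\tau^2/2\ge-\log\tau+\tau^2/2\ge\tfrac12,$$

with equality throughout only if $\lambda=\tau=1$. The comparison shape was arbitrary, so these equalities must hold, and each limiting shape must minimize $S$. We conclude that

$$\lambda_J\to1,\qquad\tau_J^\sigma\to1,\qquad\nabla_\omega S(\omega^\sigma,d^\sigma)\to0.$$

Finally, lower all thresholds on side $\sigma$ at rate $A$, which is an admissible direction in $\Theta_{\rm com}$. On that side, in block $J$,

$$\xi_j=A=b_j/\lambda_J+(B_J-b_j)/\lambda_J.$$

The first part is covered by (25), with $\alpha^\sigma=1/\lambda_J$ and the other coefficients zero. The second part is bounded. By (27) and $\nabla_\omega S\to0$, it contributes $o(\varepsilon)$ through the single patterns on side $\sigma$. By the estimates of S.4, all its other contributions are $O\{(N_1(0)+N_2(0))/A\}+\tilde O(\varepsilon^2)$. Thus

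$$\sum_J\lambda_J^{-1}\{N_J^\sigma(0)-\varepsilon\mu_J^\sigma\tau_J^\sigma\}=O\{(N_1(0)+N_2(0))/A\}+o(\varepsilon).$$

Summing over $\sigma$ shows that $N_J(0)=O(\varepsilon)$. It follows that $N_1^\sigma(0)+N_2^\sigma(0)=\varepsilon\mu^\sigma+o(\varepsilon)$. The two blocks have the same thresholds, the same number of items and loadings equivalent to $A$. Hence $N_1^\sigma(0)/N_2^\sigma(0)\to1$, which proves (24).

**S.6. Proof of Propositions 1 and 2.** Existence and compactness were shown in S.2, and (24) gives the assertion on the loadings. It remains to find the correlation.

In $(x,0)$ with $x$ single on side $\sigma$, Lemma 2 and (24) give $F_2=\sigma\rho\{1+o(1)\}+\tilde O(\varepsilon)$. The ratio $N_2^{\sigma'}/N_2^{\sigma'}(0)$ is a weighted average of the numbers $\exp(\sigma'b_lF_2)$. For an aligned pair, therefore,

$$N_2^{\sigma'}\ge c\varepsilon\exp(cA|\rho|). \tag{29}$$

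By Lemma 2, $\rho=O(\log A/A)$ whenever an aligned pair exists. There is no aligned pair only if $\rho=0$, or if there is one side and $\rho<0$.

*Two departures in one block.* Consider $(x,0)$, where $x$ has two nonzero entries. We claim that $\exp\eta_{l\sigma1}(F_2)\le\varepsilon^{1/2}$ for all items of block 2 and all sides.

Suppose first that $\rho=O(\log A/A)$. Since $h(\mathbf F)\ge h(\mathbf 0)\ge-CA$, we have $F_1=O(\sqrt A)$, so $\rho F_1\to0$. The function $\ell_0'$ is decreasing, so (7) and Lemma 1(iii) give $|F_2-\rho F_1|\le|\ell_0'(\rho F_1)|\to0$. Thus $F_2\to0$, and the claim follows from Lemma 1(i) and (iii).

Suppose next that there is one side, say $\sigma=+1$, and that $\rho<0$. Then $g_2<0$. If $F_2>0$, the second equation in (7) gives $F_1<0$. At such a point, $u_j\ge\frac12$ when $e_j=+1$ and $u_j=O(\varepsilon)$ when $e_j=-1$, so $g_1>0$. The first equation in (7) then gives $F_1>0$, a contradiction. Hence $F_2\le0$, and the claim holds again.

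By (8), every term of (9) contains a factor $g_2$, $w_2$ or $v_2$. So $\partial_\rho\Lambda(x,0)=\tilde O(\varepsilon^{1/2})$, and these patterns contribute $o(\varepsilon^2)$ to $\partial_\rho Q$.

*The limiting equation.* Patterns with three or more nonzero entries contribute $o(\varepsilon^2)$ by (C2). The pattern $(0,0)$ contributes $O(\varepsilon^2/A^2)$ by (19) and (24). Write $\sigma_x$ for the side of a single pattern $x$. By (20), (22) and (24),

$$
\begin{aligned}
\frac{\partial_\rho Q}{\varepsilon^2}={}&\sum_{x,y}\nu(x,y)G_\rho(\sigma_x,\sigma_y)-\sum_{x,\sigma'}\{1-\rho^2+o(1)\}\,\sigma_x\sigma'\mu_1(x)\frac{N_2^{\sigma'}}{\varepsilon}\\
&-\sum_{y,\sigma'}\{1-\rho^2+o(1)\}\,\sigma_y\sigma'\mu_2(y)\frac{N_1^{\sigma'}}{\varepsilon}+o(1).
\end{aligned} \tag{30}
$$

The sums run over single patterns. The terms $N_2^{\sigma'}$ and $N_1^{\sigma'}$ are evaluated at the modes of $(x,0)$ and $(0,y)$, respectively.

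Suppose that $A|\rho|\to\infty$ along a subsequence on which $\rho$ has a constant sign. If an aligned pair exists, the aligned terms in (30) diverge by (29), while the other terms stay bounded by (23) and (24). Then $\rho\,\partial_\rho Q<0$, contrary to (17).

If no aligned pair exists, there is one side and $\rho<0$. In that case all the ratios $N/\varepsilon$ in (30) tend to zero, whereas

$$G_\rho(\sigma,\sigma)=\frac{1+\rho^2}{(1+\rho)^2(1-\rho)}\ge c.$$

Thus $\partial_\rho Q>0$, again contrary to (17). We conclude that $A\rho$ is bounded. In particular, $|\rho|<\bar\rho$ and $\partial_\rho Q=0$.

Let $A\rho\to r$ along a subsequence. By Lemma 1(ii), the items with $b_l>B_2+\sqrt A$ have total weight $o(1)$ in the average $N_2^{\sigma'}/N_2^{\sigma'}(0)$. All the numbers being averaged are bounded, and the remaining items have $b_l/A\to1$. Therefore $N_2^{\sigma'}/\varepsilon\to\bar\mu_2^{\sigma'}e^{\sigma_x\sigma'r}$. Since $G_0(\sigma,\sigma')=\sigma\sigma'$, the limit of (30) is

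$$\nu_c-\nu_d=\sum_{\sigma,\sigma'}\sigma\sigma'\bigl(\mu_1^\sigma\bar\mu_2^{\sigma'}+\mu_2^\sigma\bar\mu_1^{\sigma'}\bigr)e^{\sigma\sigma'r}.$$

This is (5) on $\Theta_{\rm free}$, and (5) with averaged margins on $\Theta_{\rm com}$. The right-hand side increases strictly with $r$, so the solution is unique and the whole sequence converges. □

**S.7. Proof of Proposition 3.** Let $\hat\pi$ be the empirical distribution. If $z$ has $k\in\{1,2\}$ nonzero entries, the variance of $\hat\pi(z)/\varepsilon^k$ is $O\{1/(n\varepsilon^k)\}$, which tends to zero. If $z$ has more, Markov's inequality gives $\hat\pi(z)/\varepsilon^{5/2}\to0$ in probability.

Every subsequence therefore has a further subsequence along which $\hat\pi$ almost surely satisfies (C1) and (C2), with the same limits as $\pi$. Conditions (C3) and (C4) depend only on those limits. Proposition 1 or 2 applies along the further subsequence, which proves convergence in probability. □

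**S.8. Proof of Proposition 4.** Use the model of Section 5 with $e^{\beta_1\beta_2}<2$. By (6), $r$ has the sign of

$$m_ce^\kappa-m_de^{-\kappa}-\chi(m_c-m_d),$$

where $|\kappa|\le\beta_1\beta_2$ and $\chi\ge2$.

For (a), take common thresholds. With one side, $m_d=0$. With two, take $a_i^{*-}-a_i^{*+}$ equal to a large constant, which makes $m_d/m_c$ as small as we wish. In either case we can arrange that $e^{\beta_1\beta_2}m_c<2(m_c-m_d)$. Then $r<0$ for every $\rho_0$, in both parameter spaces.

For (b), raise the thresholds of block 1 on the negative side, and those of block 2 on the positive side, by a large constant. This makes $m_c/m_d$ small enough that $e^{\beta_1\beta_2}m_d<2(m_d-m_c)$. With $\chi=2$, we get $r>0$ for every $\rho_0$.

It remains to find one $\varepsilon$ that works for all $\rho_0$. If there were none, we could choose $\varepsilon_k\to0$, and true correlations converging to some $\rho_0\in[-\bar\rho,\bar\rho]$, such that the asserted sign fails for a maximizer over the same parameter space at every $k$. The dominated convergence argument of Section 5 applies along this sequence. Proposition 1 or 2 then gives $A\tilde\rho\to r$, where $r$ is nonzero and has the asserted sign. This is a contradiction. □
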